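# Disturbance scaling in vehicle platoons and directed formations with oscillating position coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies formations of double-integrator vehicles in which the velocity gain is constant and the position gain is a zero-mean sinusoid in time. The control law is linear and memoryless, uses only relative states of neighbours, and needs no messages. The vehicles must share a clock and a stable actuator model, which may include lag and delay. The gains must satisfy one inequality and stay below a threshold that does not depend on the network. The masses may be different and unknown.

Under these conditions, on every directed graph in which all vehicles are connected to the leader, the response of the local errors to the leader's speed is bounded independently of the graph. For heterogeneous strings with bounded parameters and a uniform forward asymmetry, including predecessor following, the energy caused by disturbances scales linearly with the number of vehicles. This order is optimal for memoryless local relative feedback with bounded linear gains.

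If each vehicle also measures its own speed and runs a disturbance observer based on its nominal model, the dependence on the length disappears. The constant-spacing string is then string stable in the strict $L_2$ sense, also under small heterogeneous and nonlinear model errors. For identical linear periodic predecessor following, the common clock is shown to be necessary.

*Key words:* Vehicular platoons, String stability, Scaling, Asymmetry, Periodic control, Directed graphs

## 1 Introduction

A platoon increases the capacity of a road only if its vehicles can hold short gaps. The central question is how the gap errors depend on the number of vehicles $N$. The platoon is called string stable if they are bounded independently of $N$. The strict form of this property asks for a uniform $L_2$ gain from the vector of all disturbances to the vector of all gap errors. A related notion with peak norms is disturbance string stability [3].

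For constant spacing and identical linear time-invariant (LTI) controllers, the known results are mostly negative. Predecessor following amplifies disturbances exponentially for every such controller [18]. Further limitations hold for bidirectional strings [2,19] and for limited communication range [16]. The usual remedies are a speed-dependent gap or wireless communication. Controllers that differ from vehicle to vehicle can also help [17].

Herman, Knorn and Ahlén [12], building on [4,11], separated the asymmetry of the position coupling from that of the velocity coupling. They reported linear scaling of the energy when only the velocity coupling is asymmetric, and an exponential bound when the position coupling is asymmetric too. They recommended symmetric position coupling, which excludes predecessor following. They also conjectured that similar scaling laws hold for realistic vehicle models and possibly for general graphs. For disturbances acting only on the leading vehicles, a string stable bidirectional design is given in [7].

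On general directed graphs, fixed LTI gains can even lose stability as the network grows [20]. The closest positive result is the serial consensus of Hansson and Tegling [9,10]. It gives graph-independent peak bounds for identical integrator agents. Its position feedback is a product of two Laplacians, so it needs two-hop measurements or message passing. In the opposite direction, Farnam and Sarlette [8] showed that no homogeneous sampled controller using only relative measurements is string stable against disturbances on all vehicles.

This paper starts from the observation in [12, Sec. 6.2] that an asymmetric spring exerts a net force on the platoon. Symmetry cancels this force in space. Here it is cancelled in time, by giving the position gain zero mean. Stabilisation by zero-mean oscillation goes back to Kapitza [13] and to vibrational control [15]. Time-varying feedback is also known to remove decentralised fixed modes [1]. The new point is that such a gain yields bounds that are uniform over all networks.

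### 1.1 Problem formulation

Consider vehicles $i=1,\dots,N$ with masses $m_i$, positions $x_i$ and velocities $v_i$, and a leader with index $0$. The constant desired offsets are subtracted, so the formation is reached when $x_i=x_0$ for all $i$. The dynamics are

$$m_i\ddot x_i=g*F_i+d_i,\tag{1}$$

where $g$ is the impulse response of the actuator and $d_i$ is a disturbance. The actuators are at rest at $t=0$. The control law is

$$F_i=\sum_{j\ne i} w_{ij}\Big[r\,(v_j-v_i)+a\cos(\omega t)\,(x_j-x_i)\Big].\tag{2}$$

The weight $w_{ij}\ge0$ is positive when vehicle $i$ senses vehicle $j\in\{0,\dots,N\}$. The aim is to determine how the responses to initial errors, leader manoeuvres and disturbances depend on the network.

### 1.2 Contributions

Items 1–3 hold under Assumptions 1–3 below.

1. On every directed graph and for arbitrary masses, the gain from the leader's speed to each local error is bounded by one constant. Settling time and disturbance gain are bounded by the time scale of first-order consensus on the same graph (Theorem 4).
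2. For heterogeneous asymmetric strings with bounded parameters, the energy scales as $O(N)$ and the largest error as $O(N^{1/4})$ (Theorem 8).
3. With a speed measurement, a nominal model and $G(2\mathrm j\omega)\neq0$, where $G$ is the actuator's transfer function, these strings are string stable in every $(L_p,\ell_q)$ norm. For $q=\infty$ this holds on every graph (Theorem 10). The result tolerates model errors of a size independent of $N$ (Corollary 11).
4. No memoryless local relative law with bounded linear gains scales better than linearly (Proposition 12). Identical linear periodic predecessor following scales exponentially for the worst clock offsets (Proposition 13).

**Notation:** $|\cdot|_q$ is the $\ell_q$ vector norm and $\|A\|_q$ the induced matrix norm. For a scalar signal, $\|y\|_p$ is the $L_p$ norm on $[0,\infty)$. For a vector signal, $\|y\|_{p,q}$ is the $\ell_q$ norm of the numbers $\|y_i\|_p$. The vector of ones is $\underline1$, and $\mathrm j^2=-1$. Inequalities between vectors or matrices are entrywise. Transfer functions act on signals with zero initial conditions. The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $g,a,r,\omega$.

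## 2 Mathematical preliminaries

**Assumption 1.** *The response $g$ is a real Borel measure on $[0,\infty)$ with $\int \mathrm e^{\beta\theta}|g|(\mathrm d\theta)<\infty$ for some $\beta>0$. Its Laplace transform satisfies $G(0)=1$.*

This includes $G=1$, the common model $\mathrm e^{-\theta_0 s}/(\theta_1s+1)$, and every stable proper rational function with unit static gain.

**Assumption 2.** *The parameters satisfy $r>0$, $\omega>0$ and*

$$0<4\kappa<r^2,\qquad \kappa:=\frac{a^2\operatorname{Re}G(\mathrm j\omega)}{2\omega^2}.\tag{3}$$

Such parameters exist for every $g$, because $\operatorname{Re}G(\mathrm j\omega)>0$ for small $\omega$. Let $c_1>c_2>0$ be the two numbers $(r\pm\sqrt{r^2-4\kappa})/2$.

Let $M=\mathrm{diag}(m_i)$. Define the mass-weighted pinned Laplacian $L\in\mathbb R^{N\times N}$ by

$$L_{ii}=\frac1{m_i}\sum_{j\ne i}w_{ij},\qquad L_{ij}=-\frac{w_{ij}}{m_i}\quad(j\ne i),$$

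where the sum includes $j=0$. Put $b=L\underline1$, so that $b_i=w_{i0}/m_i\ge0$.

**Assumption 3.** *Every vehicle is connected to the leader by a directed path, and $L_{ii}\le\nu$ for all $i$. The constant $\nu>0$ is fixed in (8) and depends only on $g,a,r,\omega$.*

The second condition is met by scaling the weights. This requires only a lower bound on the masses and an upper bound on the weighted degrees.

Under Assumption 3, the matrix $P=I-L/\nu$ is nonnegative, satisfies $P\underline1\le\underline1$, and has spectral radius less than one. Define

$$\tau=\nu\,|L^{-1}\underline 1|_\infty=\Big|\sum_{k\ge0}P^k\underline1\Big|_\infty\ge1 .$$

This is the largest mean number of steps that the random walk $P$ needs to reach the leader.

Fix a constant speed $v^*$ and set

$$\tilde v=v-\underline1v^*,\quad \tilde v_0=v_0-v^*,\quad e=L(x-\underline1x_0),\quad \bar d=M^{-1}d,\quad \chi=\mathrm{col}(e,\tilde v).$$

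The local error $e_i$ is the weighted sum of the position errors of vehicle $i$ relative to its neighbours. The closed loop is

$$\dot e=L\tilde v-b\tilde v_0,\qquad \dot{\tilde v}=g*M^{-1}F+\bar d,\qquad M^{-1}F=-a\cos(\omega t)\,e-r\dot e.\tag{4}$$

Replacing $L$ by a number $\lambda\in\mathbb C$ and removing the inputs gives the scalar system

$$\dot e=\lambda v,\qquad\dot v=g*f,\qquad f=-a\cos(\omega t)\,e-r\lambda v.\tag{5}$$

Let $U(t,s;\lambda)\in\mathbb C^{2\times2}$ map $(e,v)(s)$ to $(e,v)(t)$ when $f=0$ before time $s$. The Picard iterates for (5) are polynomials in $\lambda$ and converge locally uniformly. Hence $U$ is entire in $\lambda$, and substituting $L$ gives the corresponding operator for (4). By superposition,

$$\chi(t)=U(t,0;L)\chi(0)+\int_0^tU(t,s;L)\begin{bmatrix}-b\,\tilde v_0\\ r\,b\,(g*\tilde v_0)+\bar d\end{bmatrix}(s)\,\mathrm ds.\tag{6}$$

## 3 Oscillating position coupling

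By linearity, the three responses can be stated separately.

**Theorem 4 (directed graphs).** *Consider (1), (2) under Assumptions 1–3, and let $1\le p\le\infty$. Then:*

*(i) If $\tilde v_0=0$ and $d=0$, then $|\chi(t)|_\infty\le C\mathrm e^{-ct/\tau}|\chi(0)|_\infty$.*

*(ii) If $\chi(0)=0$ and $d=0$, then $\|\chi\|_{p,\infty}\le C\|\tilde v_0\|_p$.*

*(iii) If $\chi(0)=0$ and $\tilde v_0=0$, then $\|\chi\|_{p,\infty}\le C\tau\|\bar d\|_{p,\infty}$.*

*The same bounds hold for $M^{-1}F$. The constants do not depend on $N$, the graph, the weights or the masses.*

The matrix $L$ may be far from normal, so its eigenvalues do not control these norms. The proof expands $U(t,s;L)$ in powers of $P$ instead. It uses two lemmas, proved in Appendices A and B.

**Lemma 5.** *Under Assumptions 1 and 2 there are $\lambda_0,C_0>0$ such that, for $|\lambda|\le\lambda_0$ and $t\ge s$,*

$$U(t,s;\lambda)=\sum_{l=1}^2\mathrm e^{\sigma_l(\lambda)(t-s)}R_l(t,s;\lambda)+R_0(t,s;\lambda).\tag{7}$$

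*The functions $\sigma_l$ and $R_l$ are holomorphic in $\lambda$ on a neighbourhood of this disc, and*

$$|\sigma_l(\lambda)+c_l\lambda|\le C_0|\lambda|^2,\qquad \|R_1\|,\|R_2\|\le C,\qquad\|R_0\|\le C\mathrm e^{-\beta(t-s)/2}.$$

The constant in Assumption 3 is

$$\nu=\min\{\lambda_0/3,\ c_2/(4C_0)\}.\tag{8}$$

For $n\in\{0,3\}$, define $2\times2$ matrices $U^{(n)}_k(t,s)$ by

$$(1-z)^nU\big(t,s;\nu(1-z)\big)=\sum_{k\ge0}U_k^{(n)}(t,s)\,z^k .$$

The left side is entire in $z$, so

$$U(t,s;L)\,(I_2\otimes L^n)=\nu^n\sum_{k\ge0}U_k^{(n)}(t,s)\otimes P^k.\tag{9}$$

The network enters (9) only through $P$.

**Lemma 6.** *There are functions $\Gamma_k\ge0$, independent of the network, such that*

$$\|U_k^{(n)}(s+t,s)\|\le C(1+t)^{-n/2}\,\Gamma_k(t)\tag{10}$$

*for all $s$ and all $t\ge0$. They satisfy*

*(a) $\sum_k\Gamma_k(t)\mathrm e^{-\varepsilon k}\le C\mathrm e^{-c\varepsilon t}$ for $0\le\varepsilon\le1$;*

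*(b) $\int_0^\infty\Gamma_k(t)\,\mathrm dt\le C$ for all $k$;*

*(c) $\Gamma_k(t)\le C(1+t)^{-1/2}$ for all $k$.*

**Proof of Theorem 4.** (i) The vectors $P^k\underline1$ decrease with $k$, and their sum is at most $\tau\underline1$. Hence $\|P^n\|_\infty\le\tau/n$. Taking $n=\lceil2\tau\rceil\le3\tau$ and iterating gives

$$\|P^k\|_\infty\le2\mathrm e^{-k/(5\tau)}.\tag{11}$$

Then (9), (10) and Lemma 6(a) yield

$$\|U(t,s;L)\|_\infty\le C\mathrm e^{-c(t-s)/\tau}.\tag{12}$$

(ii) By (6), (9) and (10), both $|e_i|$ and $|\tilde v_i|$ are bounded by the convolution of $|\tilde v_0|+|g*\tilde v_0|$ with the kernel $C\sum_k\Gamma_k(t)(P^kb)_i$. Now

$$\sum_kP^kb=\nu L^{-1}L\underline1=\nu\underline1 .$$

By Lemma 6(b), the kernel therefore has $L_1$ norm at most $C$. Young's inequality gives the claim.

(iii) In the same way,

$$\|e_i\|_p+\|\tilde v_i\|_p\le C\sum_k\|\Gamma_k\|_1\sum_j(P^k)_{ij}\|\bar d_j\|_p\le C\tau\|\bar d\|_{p,\infty}.$$

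The bounds on $M^{-1}F$ follow from (4), since $\|L\|_\infty\le2\nu$ and $|b|_\infty\le\nu$. ∎

**Remark 7.** Suppose vehicle $i$ uses the position gain $a\cos(\omega t)+\varepsilon_i(t)$, for example because of a clock offset. This adds $-g*(\varepsilon_ie_i)$ to $\bar d_i$. By (iii) and the small-gain theorem, (ii) and (iii) persist if $|\varepsilon_i|\le c/\tau$ with $c$ small enough.

### 3.1 Scaling in asymmetric strings

An *asymmetric string* has the weights $w_{i,i-1}=w_i$ and $w_{i,i+1}=\rho_iw_{i+1}$, and no others. The last vehicle has no backward term. The parameters satisfy

$$0<\underline w\le w_i\le\overline w,\qquad0<\underline m\le m_i\le\overline m,\qquad0\le\rho_i\le\rho<1.\tag{13}$$

Assumption 3 holds if $2\overline w/\underline m\le\nu$. An asymmetry coefficient $h\in(0,1]$ in [12] corresponds to $\rho_i=(1-h)/(1+h)$, and predecessor following to $\rho_i=0$. No monotonicity of the gains is required. For strings, the constants may also depend on the bounds in (13).

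Let $\Delta_i=x_{i-1}-x_i$ be the gap errors. As in [12], define the energy

$$H=\frac12\sum_i\big(m_i\tilde v_i^2+w_i\Delta_i^2\big).$$

**Theorem 8 (strings).** *For an asymmetric string under Assumptions 1–3, $\tau\le CN$, and Theorem 4 holds with $\Delta$ in place of $e$. If $\tilde v_0=0$, then*

$$H(t)\le C\mathrm e^{-ct/N}H(0)+CN\|d\|_{2,2}^2,\tag{14}$$

$$|(\Delta,\tilde v)(t)|_\infty\le C\mathrm e^{-ct/N}|(\Delta,\tilde v)(0)|_\infty+CN^{1/4}\|d\|_{2,2}.\tag{15}$$

**Proof.** The two kinds of error are related by

$$m_ie_i=-w_i\Delta_i+\rho_iw_{i+1}\Delta_{i+1},\qquad w_i\Delta_i=-\sum_{j\ge i}\rho_i\cdots\rho_{j-1}\,m_je_j .$$

Empty products equal one. Since $\rho<1$, the norms of $e$ and $\Delta$ are equivalent uniformly in $N$, in every $\ell_q$ and every mixed norm. The second relation also gives

$$(L^{-1})_{ij}=m_j\sum_{l\le\min(i,j)}\frac{\rho_l\cdots\rho_{j-1}}{w_l}\le\frac{\overline m}{(1-\rho)\underline w}.\tag{16}$$

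Hence $\tau\le CN$.

Let $\pi^{\mathrm T}$ be the last row of $L^{-1}$. Its entries are bounded above by (16) and below by $\underline m/\overline w$. Since $\pi^{\mathrm T}L\ge0$, we have $\pi^{\mathrm T}P^k\le\pi^{\mathrm T}$, and thus $\|P^k\|_1\le C$. Interpolation with (11) gives

$$\sup_k\|P^k\|_q\le C\quad(1\le q\le\infty),\qquad\|P^k\|_2\le C\mathrm e^{-ck/N}.\tag{17}$$

By (9), (10) and Lemma 6(a), $\|U(t,s;L)\|_2\le C\mathrm e^{-c(t-s)/N}$. The Cauchy–Schwarz inequality in (6) now gives (14).

By (16), the entries of $\sum_kP^k=\nu L^{-1}$ are bounded. By Lemma 6(c), every entry of $U(s+t,s;L)$ therefore has modulus at most $C(1+t)^{-1/2}$. Together with (12), this bounds the squared Euclidean norm of each row by $C(1+t)^{-1/2}\mathrm e^{-ct/N}$. The integral of this function is at most $C\sqrt N$. The Cauchy–Schwarz inequality in (6) gives (15). ∎

In particular, suppose an undisturbed string starts in formation at speed $v^*$, and the leader's speed stays within $V$ of $v^*$. Then $|\Delta_i|\le CV$ for all $i$ and $t$. One fixed desired gap thus prevents collisions at every length.

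**Remark 9.** The bound (14) has the form stated in [12] for constant, symmetric position coupling. The derivation there bounds the quadratic form of the nonsymmetric damping matrix from below by its smallest singular value [12, eq. (13)]. That step is not valid. For unit gains and $\tilde v_i=\sin(\pi i/N)$, the Rayleigh quotient is $O(N^{-2})$, while the singular value is of order $N^{-1}$. No result of [12] is used here.

## 4 Oscillating position coupling with a speed measurement

Suppose now that each vehicle measures its own speed and knows its nominal model $(m_i,g)$. It still receives no messages and does not know $v^*$. Replace $F_i$ in (1) by

$$u_i=F_i-Q\,(m_i\dot v_i-g*u_i),\tag{18}$$

with $F_i$ as in (2). This is a standard disturbance observer [5]. The filter $Q$ is strictly proper, so (18) can be computed from $v_i$ without differentiation.

Assume $G(2\mathrm j\omega)\ne0$, which holds for small $\omega$, and let

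$$\Omega(s)=s^3(s^2+\omega^2)^2(s^2+4\omega^2).$$

Take $Q(s)=Q_0(s)/(s+1)^9$, where $Q_0$ is the Hermite interpolant of degree at most eight of $(s+1)^9/G(s)$ at the zeros of $\Omega$. It is real by conjugate symmetry. Then

$$S=1-GQ$$

vanishes at the zeros of $\Omega$, with multiplicity. Since $u=F-Qd$, the closed loop is (4) with $\bar d$ replaced by $S\bar d$. In particular, Theorem 4(i) and (ii) remain valid.

Let $K_q=\sup_k\|P^k\|_q$. On every graph $K_\infty=1$. On asymmetric strings, $K_q\le C$ for all $q$ by (17). The following is proved in Appendix C.

**Theorem 10 (string stability).** *Let Assumptions 1–3 hold, let $G(2\mathrm j\omega)\neq0$, and apply (18).*

*(i) If $\chi(0)=0$ and $\tilde v_0=0$, then for $1\le p,q\le\infty$,*

$$\|\chi\|_{p,q}+\|M^{-1}u\|_{p,q}\le CK_q\|\bar d\|_{p,q}.\tag{19}$$

*In particular, asymmetric strings satisfy $\|\Delta\|_{p,q}\le C\|d\|_{p,q}$ with $C$ independent of $N$.*

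*(ii) If $\tilde v_0$ and $d$ are bounded, $\tilde v_0(t)\to0$ and $d(t)\to d^*$, then $\chi(t)\to0$ and $u(t)\to-d^*$.*

Part (ii) shows that the spacing is constant: the gaps return to the same values at every cruising speed.

### 4.1 Heterogeneous and nonlinear vehicles

Keep the controller (18), but let the true vehicles be

$$m_i\dot v_i=g_i*u_i+m_i\varphi_i(v_i)+d_i.\tag{20}$$

Here $g_i-g$ is a measure on $[0,\infty)$ of total variation at most $\varepsilon$, and $\varphi_i$ is $\varepsilon$-Lipschitz. A constant can be moved into $d_i$, so let $\varphi_i(v^*)=0$. This class covers small mass errors and weak nonlinear drag. For $G=\mathrm e^{-\theta_0s}/(\theta_1s+1)$ with $\theta_1>0$, it also covers small individual errors in lag and delay.

**Corollary 11.** *Under the hypotheses of Theorem 10 there is $\varepsilon_0>0$, depending only on $g,a,r,\omega$, with the following properties. If $\varepsilon K_q\le\varepsilon_0$, then Theorem 10(i) holds for (20) with this $q$. If $\varepsilon\le\varepsilon_0$ and the inputs are bounded, then*

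$$\|\chi\|_{\infty,\infty}+\|M^{-1}u\|_{\infty,\infty}\le C\big(|\chi(0)|_\infty+\|\tilde v_0\|_\infty+\|\bar d\|_{\infty,\infty}\big).$$

*If in addition $\tilde v_0\to0$ and $d\to d^*$, then $\chi\to0$.*

**Proof.** Since $Q$ is strictly proper, the closed loop is a globally Lipschitz Volterra equation and has a unique global solution. It is the nominal loop with $\bar d_i$ replaced by

$$\hat d_i=\bar d_i+(g_i-g)*u_i/m_i+\varphi_i(v_i).\tag{21}$$

On each interval $[0,t]$,

$$\|\hat d-\bar d\|_{p,q}\le\varepsilon\big(\|M^{-1}u\|_{p,q}+\|\chi\|_{p,q}\big).$$

By causality, (19) and Theorem 4(i), (ii) hold on $[0,t]$. If $CK_q\varepsilon\le1/2$, the extra term is absorbed on the left. This gives both bounds.

For convergence, let $\hat d_i^*=d_i^*/(m_iG_i(0))$, where $G_i(0)\ge1-\varepsilon>0$ is the total mass of $g_i$. Let $\Lambda=\limsup_t|\hat d(t)-\hat d^*|_\infty$, which is finite. Write $\hat d$ as a signal converging to $\hat d^*$ plus a signal bounded by $\Lambda$. By linearity and Theorem 10,

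$$\limsup_t|\chi|_\infty+\limsup_t|M^{-1}u+\hat d^*|_\infty\le C\Lambda .$$

Inserting this into (21) gives $\Lambda\le C\varepsilon\Lambda$. Hence $\Lambda=0$ for small $\varepsilon_0$. ∎

## 5 Limitations

### 5.1 Linear scaling is optimal for relative feedback

The next argument adapts the finite propagation idea of [8].

**Proposition 12.** *Consider (1) under Assumption 1, with $\underline m\le m_i\le\overline m$, $\tilde v_0=0$ and zero initial errors. Let*

$$F_i=\sum_{|j-i|\le R}\big[r_{ij}(t)(v_j-v_i)+a_{ij}(t)(x_j-x_i)\big],$$

*where $R$ and a bound on the gains are independent of $N$. For all large $N$ there are $d\neq0$ and $t_1$ such that the kinetic part of $H(t_1)$ is at least $cN\|d\|_{2,2}^2$, with $c$ independent of $N$.*

**Proof.** Use the frame in which $x_0\equiv0$. Take $d_i=m_i$ on $[0,t_1]$ and $d_i=0$ afterwards. On this interval, $y_i=x_i-t^2/2$ solves the undisturbed equations with $y_0=-t^2/2$. Define

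$$Z(t)=\max_{0\le i\le N}\ \sup_{s\le t}\ \mathrm e^{i}\big(|y_i(s)|+|\dot y_i(s)|\big).$$

The bounded range and gains give $Z(t)\le\mathrm e^t+K\int_0^tZ$, with $K$ independent of $N$. Hence $Z(t)\le\mathrm e^{(1+K)t}$.

At $t_1=N/(2+2K)$ we obtain $|\dot y_i|\le1$, and so $v_i\ge t_1-1$, for all $i\ge N/2$. The kinetic energy is thus at least $cN^3$, while $\|d\|_{2,2}^2\le CN^2$. ∎

### 5.2 The common clock is necessary

Consider predecessor following with identical linear periodic followers whose clocks have offsets $\phi_i$:

$$\tilde v_i(t)=\int_0^t\psi(t+\phi_i,\theta)\,\tilde v_{i-1}(t-\theta)\,\mathrm d\theta.\tag{22}$$

The real kernel $\psi$ is periodic in its first argument and satisfies $|\psi(t,\theta)|\le C\mathrm e^{-\gamma\theta}$ for some $C,\gamma>0$. This allows dynamic controllers and the use of the vehicle's own speed.

**Proposition 13.** *Suppose that, for every offset, the gap error tends to zero after a unit step in the predecessor's speed. Then there is $\mu>1$ such that the supremum over $\phi_1,\dots,\phi_N$ of the $L_2$ gain from $\tilde v_0$ to $\tilde v_N$ is at least $\mu^N$.*

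**Proof.** After the step, the gap error at time $t$ is

$$\int_0^t\Big[1-\int_0^\infty\psi(s+\phi,\theta)\,\mathrm d\theta\Big]\mathrm ds+\int_0^t\!\int_s^\infty\psi(s+\phi,\theta)\,\mathrm d\theta\,\mathrm ds .$$

The second term converges, so the first does too. Its integrand is periodic and must therefore vanish almost everywhere. The limit of the second term is then zero.

Let $\bar\psi(\theta)$ be the mean of $\psi(\cdot,\theta)$, with Laplace transform $\Psi$. Averaging over $\phi$ gives $\int\bar\psi=1$ and $\int\theta\bar\psi=0$. Also $\Psi(+\infty)=0$. Hence $\Psi(s)=1+\alpha s^n+O(s^{n+1})$ with $\alpha\neq0$ and $n\ge2$.

There are arbitrarily small $s$ with $\operatorname{Re}s\ge0$ and $\alpha s^n>0$. The $\mathcal H_\infty$ norm $\mu$ of $\Psi$ therefore exceeds one. Averaging the cascade (22) over independent uniform offsets gives the LTI system $\Psi^N$, whose gain is $\mu^N$. The gain of an average cannot exceed the supremum of the gains. ∎

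For a time-invariant kernel, this is the limitation of [18].

## 6 Example

A sampled relative of (2) can be solved exactly, which gives an independent check of the mechanism. Take $G=1$, $d=0$, unit sampling time, the frame $x_0\equiv0$, and any network with $L_{ii}\le1$. On $[n,n+1)$ hold the acceleration

$$\ddot x=\begin{cases}-L\big(\ \ \tfrac12x(n)+\tfrac54v(n)\big),&n\text{ even},\\[2pt]-L\big(-\tfrac12x(n)+\tfrac14v(n)\big),&n\text{ odd}.\end{cases}$$

Put $y=L(x+v/2)$, $P_1=I-L$ and $P_2=I-L/2$. An even step gives $v^+=P_1v-y/2$ and an odd step gives $v^+=P_2v+y/2$. In both cases $y^+=y+Lv^+$.

Two steps therefore map $(v,y)$ to $(P_1v,\ P_2y+2LP_1v)$. With $\zeta=y+4P_1v$,

$$v(2n)=P_1^n\,v(0),\qquad\zeta(2n)=P_2^n\,\zeta(0).$$

Both matrices are nonnegative with row sums at most one. The formation thus splits into two first-order consensus iterations, and neither increases the maximum norm.

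Now take predecessor following with unit masses and weights, and the test used in [12]: the string is at rest and the leader starts at unit speed. Then $v(0)=-\underline1$ and $\zeta(0)=-\mathrm{col}(\frac12,4,4,\dots)$. At time $2n$, exactly the first $n$ vehicles have the leader's speed, and

$$\Delta_i(2n)=-\big(P_2^n\zeta(0)\big)_i-\tfrac12\,\mathbf 1_{\{i=n+1\}}-4\cdot\mathbf 1_{\{i>n+1\}}.$$

Hence $|\Delta_i(2n)|\le4$ for all $i$, $n$ and $N$. A front at $i\approx n$ opens the gaps, and a front at $i\approx n/2$ closes them.

## 7 Summary and discussion

In terms of the energy, the results for strings are as follows.

**Theorem 14.** *For an asymmetric string under Assumptions 1–3, with the leader at constant speed $v^*$:*

- *The law (2) gives $H(t)\le CH(0)+CN\|d\|_{2,2}^2$. The order $N$ cannot be improved in the class of Proposition 12.*
- *If $G(2\mathrm j\omega)\ne0$, the law (18) gives $H(t)\le CH(0)+C\|d\|_{2,2}^2$.*

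**Proof.** The first item follows from Theorem 8 and Proposition 12. For the second, the free response is bounded by (14). For the forced response, (19) and the equations of motion bound both $\|\chi\|_{2,2}$ and $\|\dot\chi\|_{2,2}$ by $C\|d\|_{2,2}$. Finally, $|\chi(t)|_2^2\le2\|\chi\|_{2,2}\|\dot\chi\|_{2,2}$. ∎

### 7.1 Discussion of Theorem 14

Symmetry in position is not needed for good scaling once the position gain may vary in time. The linear scaling sought in [12] is achieved with any uniform forward asymmetry, with heterogeneous masses, and with a common lag and delay. Theorem 4 gives the corresponding peak bounds on all directed graphs. With a speedometer, strict string stability is achieved at constant spacing. This is consistent with [8], which excludes the use of absolute speed.

### 7.2 Difference between constant and oscillating position coupling

For $G=1$, a constant position gain gives the characteristic polynomial $s^2+r\lambda s+a\lambda$. Its roots are of order $\sqrt\lambda$ for small $\lambda$. For the nearly imaginary $\lambda$ that describe long waves in an asymmetric string, one root is unstable.

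By Lemma 5, the oscillating gain instead gives, to leading order,

$$s^2+r\lambda s+\kappa\lambda^2=(s+c_1\lambda)(s+c_2\lambda).$$

This is the polynomial of serial consensus [9].

The second factor of $L$ can be interpreted as follows. A vehicle oscillates with an amplitude proportional to its own local error. Its follower senses this oscillation and demodulates it by multiplying with $\cos\omega t$. The motion thus carries the two-hop information. Each hop passes through a vehicle's inertia, so both factors contain $M^{-1}$. This is why the masses need not be known in (2).

### 7.3 Future directions

The constants $\nu$ and $C$ have not been evaluated or optimised. Sensor noise is not treated. The vehicles oscillate while their errors are nonzero, so ride comfort will restrict $a$ and $\omega$. The tolerance to clock offsets in Remark 7 shrinks as $1/N$ on strings, and its sharp order is not determined here.

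## A Proof of Lemma 5

*State space.* Let $T=2\pi/\omega$. The state of (5) at time $t$ is $(e(t),v(t),f_t)$, where $f_t(\theta)=f(t-\theta)$ for $\theta>0$. The histories lie in the Banach space of Borel functions with finite norm $\sup_\theta\mathrm e^{-\beta\theta}|f_t(\theta)|$.

By Assumption 1 and Picard iteration, the solution operators $\Phi(t,s;\lambda)$ are bounded and entire in $\lambda$. They are uniformly bounded for $|\lambda|\le1$ and $0\le t-s\le T$, and unchanged when $t$ and $s$ are both shifted by $T$. The matrix $U$ is the $(e,v)$ block of $\Phi$. Write $\Phi_\lambda=\Phi(T,0;\lambda)$.

*Two slow variables.* Define

$$\bar v(t)=v(t)+\int g(\mathrm d\theta)\int_{t-\theta}^tf(s)\,\mathrm ds+\frac a\omega\sin(\omega t)\,e(t).\tag{A.1}$$

Since $G(0)=1$, the middle term has derivative $f-g*f$. Hence every solution satisfies

$$\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}e\\\bar v\end{bmatrix}=\lambda\,v(t)\begin{bmatrix}1\\\frac a\omega\sin\omega t-r\end{bmatrix}.\tag{A.2}$$

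Let $\ell$ be the bounded linear map from the state at a multiple of $T$ to $(e,\bar v)$. It does not depend on $\lambda$.

*The case $\lambda=0$.* For each $\zeta\in\mathbb C^2$ there is the periodic solution

$$e=\zeta_1,\qquad f=-a\zeta_1\cos\omega t,\qquad v=\zeta_2-\frac{a\zeta_1}\omega\operatorname{Im}\big(G(\mathrm j\omega)\mathrm e^{\mathrm j\omega t}\big).\tag{A.3}$$

Let $J_0\zeta$ be its state at time zero. Along it, $\bar v$ is constant by (A.2) and has mean $\zeta_2$ by (A.1). Thus $\ell J_0=I$ and $\Phi_0J_0=J_0$.

If the initial state lies in $\ker\ell$, then $e$, $\bar v$ and $f$ vanish for $t\ge0$. The norm of the history decays as $\mathrm e^{-\beta t}$, and so does $|v|$ by (A.1). Hence $\ker\ell$ is invariant under $\Phi_0$, and the spectral radius of $\Phi_0$ on it is at most $\mathrm e^{-\beta T}$.

*Small $\lambda$.* We use the standard reduction for separated eigenvalues [14, Ch. VII, §1.3]. For small $|\lambda|$, the resolvent of $\Phi_\lambda$ is uniformly bounded on the circle $|\mu|=\mathrm e^{-\beta T/2}$. Integrating over this circle, define

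$$\Pi=I-\frac1{2\pi\mathrm j}\oint(\mu-\Phi_\lambda)^{-1}\mathrm d\mu .$$

This projection is holomorphic in $\lambda$ and commutes with $\Phi_\lambda$. It equals $J_0\ell$ at $\lambda=0$, so it has rank two. The same contour gives

$$\|\Phi_\lambda^n(I-\Pi)\|\le C\mathrm e^{-\beta nT/2}.$$

Put $J=\Pi J_0(\ell\Pi J_0)^{-1}$. Then $\ell J=I$, and $J$ has the same range as $\Pi$. Consequently

$$\Phi_\lambda^n\Pi=J(\ell\Phi_\lambda J)^n\ell\Pi .$$

Integrating (A.2) over one period gives $\ell\Phi_\lambda J=I-\lambda TB(\lambda)$, where

$$B(\lambda)\zeta=-\frac1T\int_0^Tv(t)\begin{bmatrix}1\\\frac a\omega\sin\omega t-r\end{bmatrix}\mathrm dt$$

and $v$ belongs to the solution starting from $J\zeta$. The matrix $B$ is holomorphic. Inserting (A.3) yields

$$B(0)=\begin{bmatrix}0&-1\\\kappa&r\end{bmatrix}.$$

Its eigenvalues $c_1,c_2$ are distinct. Near zero, $B(\lambda)$ therefore has holomorphic eigenvalues $c_l(\lambda)$ and holomorphic eigenprojections $E_l(\lambda)$. Set

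$$\sigma_l(\lambda)=T^{-1}\log\big(1-\lambda Tc_l(\lambda)\big)=-c_l\lambda+O(\lambda^2).$$

Then

$$\Phi_\lambda^n=\sum_{l=1}^2\mathrm e^{\sigma_lnT}JE_l\ell\Pi+\Phi_\lambda^n(I-\Pi).$$

Finally, split $[s,t]$ into $n$ full periods and two end pieces of length at most $T$. Absorb the solution operators of the end pieces, and the bounded factors $\mathrm e^{\sigma_l(nT-t+s)}$, into $R_l$. This gives (7). If $[s,t]$ contains no multiple of $T$, take $R_0=U$ and $R_1=R_2=0$. ∎

## B Proof of Lemma 6

The argument is a Gaussian estimate of the kind used for difference schemes [6,21].

Let $\alpha_l=c_l\nu$, and let $z=\mathrm e^{\eta+\mathrm j\theta}$ with $|\eta|\le\frac12$ and $|\theta|\le\pi$. Then $\theta^2/5\le|1-z|^2\le9$, so Lemma 5 applies at $\lambda=\nu(1-z)$. Using (8) and the identity $2\operatorname{Re}(1-z)=1-|z|^2+|1-z|^2$,

$$\begin{aligned}\operatorname{Re}\sigma_l&\le-\alpha_l\operatorname{Re}(1-z)+\frac{\alpha_l}4|1-z|^2\\&=\frac{\alpha_l}2(\mathrm e^{2\eta}-1)-\frac{\alpha_l}4|1-z|^2\\&\le\alpha_l(\eta+2\eta^2)-\frac{\alpha_l}4|1-z|^2.\end{aligned}$$

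Moreover,

$$|1-z|^n\mathrm e^{-\alpha_lt|1-z|^2/8}\le C(1+t)^{-n/2},\qquad\int_{-\pi}^\pi\mathrm e^{-\alpha_lt|1-z|^2/8}\,\mathrm d\theta\le C(1+t)^{-1/2}.$$

By Cauchy's formula on $|z|=\mathrm e^\eta$, the $l$th term of (7) contributes to $\|U_k^{(n)}(s+t,s)\|$ at most

$$C(1+t)^{-(n+1)/2}\exp\big(-\eta(k-y)+2y\eta^2\big),\qquad y=\alpha_lt.$$

Choose $\eta=(k-y)/(4(k+y))$, with $0/0=0$. The exponential is then at most $W(k,y)^2$, where

$$W(k,y)=\exp\Big(-\frac{(k-y)^2}{16(k+y)}\Big).$$

With $\eta=\frac12$, the term $R_0$ contributes at most $C\mathrm e^{-\beta t/2-k/2}$. Thus (10) holds with

$$\Gamma_k(t)=(1+t)^{-1/2}\sum_{l=1}^2W(k,\alpha_lt)^2+\mathrm e^{-\beta t/4-k/2}.$$

Property (c) is immediate, and the last term of $\Gamma_k$ satisfies (a) and (b).

Since $k+y\le2y+|k-y|$, we have $W\le\mathrm e^{-(k-y)^2/(64y)}+\mathrm e^{-|k-y|/32}$. Using also the symmetry of $W$,

$$\sum_kW(k,y)\le C\sqrt{1+y},\qquad\int_0^\infty W(k,y)\,\mathrm dy\le C\sqrt{1+k}.\tag{B.1}$$

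For (a), use $\mathrm e^{-\varepsilon k}\le\mathrm e^{-\varepsilon y/2}$ when $k\ge y/2$. When $k<y/2$, bound one factor $W$ by $\mathrm e^{-y/96}$. Then sum the remaining factor with (B.1).

For (b), use $(1+t)^{-1/2}\le C(1+k)^{-1/2}$ when $y\ge k/2$. When $y<k/2$, bound one factor $W$ by $\mathrm e^{-k/96}$. Then integrate the remaining factor with (B.1). ∎

## C Proof of Theorem 10

(i) The first three terms of the expansion of the response in powers of $L$ are bounded because of the zeros of $S$. The remainder carries a factor $L^3$, which makes its kernel integrable in time.

*The first three terms.* With zero initial conditions, define vector signals $y_0,y_1,y_2$ by

$$\ddot y_0=S\bar d,\qquad\ddot y_{n+1}=-g*\big(a\cos(\omega t)\,y_n+r\dot y_n\big),\quad n=0,1.$$

These equations do not couple different vehicles. We claim that

$$\|y\|_{p,q}\le C\|\bar d\|_{p,q}\quad\text{for } y\in\{y_0,\dot y_0,y_1,\dot y_1,\dot y_2\}.\tag{C.1}$$

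Write $s_k=s+\mathrm jk\omega$. A transfer function $X$ satisfies $X(s)[\mathrm e^{\mathrm jk\omega t}y]=\mathrm e^{\mathrm jk\omega t}X(s_k)y$. Hence $y_0=(S/s^2)\bar d$, $\dot y_0=(S/s)\bar d$, and

$$y_1=\sum_{|k|\le1}\mathrm e^{\mathrm jk\omega t}\,Y_k\bar d,\qquad\dot y_1=\sum_{|k|\le1}\mathrm e^{\mathrm jk\omega t}\,s_kY_k\bar d,$$

$$\dot y_2=-\sum_{|k|\le2}\mathrm e^{\mathrm jk\omega t}\,G(s_k)\Big[\frac a2\,\frac{Y_{k-1}+Y_{k+1}}{s_k}+rY_k\Big]\bar d .$$

Here

$$Y_0=-\frac{rG(s)S(s)}{s^3},\qquad Y_{\pm1}=-\frac{a\,G(s_{\pm1})S(s)}{2s^2s_{\pm1}^2},\qquad Y_k=0\ \text{ for }|k|\ge2 .$$

Every transfer function above is a linear combination of terms of the following form: a product of shifts of $G$, times $S$ divided by a divisor of $\Omega=s^3s_1^2s_{-1}^2s_2s_{-2}$.

Suppose $X$ is the transform of a measure $\xi$ with an exponential moment, and $X(\mu)=0$ for an imaginary $\mu$. Then $X/(s-\mu)$ has the impulse response $-\int_{(t,\infty)}\mathrm e^{\mu(t-\theta)}\xi(\mathrm d\theta)$, which decays exponentially. Applying this repeatedly to $S$ shows that all the terms have integrable impulse responses. Young's inequality gives (C.1).

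*The remainder.* Define $e'$ and $v'$ by

$$e=Ly_0+L^2y_1+e',\qquad\tilde v=\dot y_0+L\dot y_1+L^2\dot y_2+v'.\tag{C.2}$$

Substitution into (4), with $S\bar d$ in place of $\bar d$, gives

$$\dot e'=Lv'+L^3\dot y_2,\qquad\dot v'=-g*\big(a\cos(\omega t)e'+rLv'\big)-rL^3(g*\dot y_2).$$

Therefore

$$\begin{bmatrix}e'\\v'\end{bmatrix}(t)=\int_0^tU(t,s;L)\,(I_2\otimes L^3)\begin{bmatrix}\dot y_2\\-r\,g*\dot y_2\end{bmatrix}(s)\,\mathrm ds .$$

Use (9) and (10) with $n=3$, Young's inequality and $P^k\ge0$. This yields

$$\|e'\|_{p,q}+\|v'\|_{p,q}\le CK_q\|\dot y_2\|_{p,q}\int_0^\infty(1+t)^{-3/2}\sum_k\Gamma_k(t)\,\mathrm dt .$$

The integral is finite by Lemma 6(a) with $\varepsilon=0$.

For $n\le3$, the matrix $L^n=\nu^n(I-P)^n$ is a fixed combination of powers of $P$. Its gain in $\|\cdot\|_{p,q}$ is thus at most $CK_q$. With (C.1) and (C.2), this bounds $\chi$.

The same estimates bound $L\tilde v$, because multiplication by $L$ only replaces $P^k$ by $\nu(P^k-P^{k+1})$. Since

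$$M^{-1}u=-a\cos(\omega t)e-rL\tilde v-Q\bar d,$$

inequality (19) follows. The statement for $\Delta$ follows from (17) and the norm equivalence in the proof of Theorem 8.

(ii) Since $S(0)=0$ and $\bar d$ is bounded and convergent, $S\bar d\to0$. Hence $\chi\to0$ by (6) and (12), and $F\to0$ by (4). Since $Q(0)=1$, we obtain $u=F-Qd\to-d^*$. ∎
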